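\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Mixed-Integer Optimization\\ with Gradient-Related and Primitive Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Lapucci, Liuzzi, Lucidi and Mansueto for \texttt{G-DFL}, a method for bound-constrained mixed-integer optimization. The inequality that makes the Armijo line search terminate, applied once at a limit point, already yields stationarity in the continuous variables. Neither the asymptotic behavior of the stepsizes nor the Mean Value Theorem is needed, and the integer variables are handled along the same subsequence. We also show that two lines of the original pseudocode must be read as in the text that accompanies them, since otherwise the theorem is false.
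\end{abstract}

\noindent\textbf{Keywords:} Mixed-integer nonlinear optimization $\cdot$ Primitive directions $\cdot$ Armijo line search $\cdot$ Global convergence

\noindent\textbf{Mathematics Subject Classification (2020):} 90C11 $\cdot$ 90C26 $\cdot$ 90C30

\section{Introduction}
\label{sec:intro}

This note concerns the mixed-integer problem
\begin{equation}
\label{eq:prob}
\begin{aligned}
\min_{x,z}\;& f(x,z)\\
\text{s.t. }& x\in\Omega_x=\{x\in\mathbb{R}^n\mid l_x\le x\le u_x\},\\
& z\in\Omega_z=\{z\in\mathbb{Z}^m\mid l_z\le z\le u_z\},
\end{aligned}
\end{equation}
where the bounds are finite and $f(\cdot,z)$ is continuously differentiable on $\Omega_x$ for each $z\in\Omega_z$. We write $\Omega=\Omega_x\times\Omega_z$. Since $\Omega_z$ is finite, $\Omega$ is compact, $f$ and $\nabla_xf$ are continuous on $\Omega$, and the integer part of a convergent sequence in $\Omega$ is eventually constant.

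In many models, $f$ cannot be evaluated at fractional values of $z$. Searching along primitive directions \cite{LLR} avoids such evaluations. This technique is combined with derivative-free line searches in the \texttt{DFNDFL} method \cite{GLLR}, and with an augmented Lagrangian in \cite{CDLL}. Our subject is the \texttt{G-DFL} method of Lapucci, Liuzzi, Lucidi and Mansueto \cite{LLLM}, which alternates:
\begin{itemize}
\item a search in $z$ along primitive directions, with a sufficient decrease threshold $\xi_k$;
\item an Armijo line search in $x$ along a gradient-related direction.
\end{itemize}
Their main result \cite[Prop.~4]{LLLM} is that the iterates at which $\xi_k$ is reduced have limit points, all of them stationary.

The only proof of this result that we know is the original one. It combines three preliminary propositions, two lemmas carried over from \cite{GLLR}, and a quoted result on the termination of the line search. Its longest part follows the classical analysis of feasible direction methods \cite[Sec.~2.2.1]{Bertsekas}. One shows that the stepsizes vanish along a subsequence, goes back to the last rejected step, applies the Mean Value Theorem to it, and takes limits of gradients at the intermediate points.

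We show that this whole part can be dropped, because termination of the line search is already enough. At a nonstationary limit point, some fixed step passes the Armijo test strictly. By continuity the same step passes at nearby iterates, and this pushes the objective below its own limit.

The ingredients are classical. Carrying a decrease from a nonstationary point to its neighbors is the idea behind the convergence theorems of Zangwill \cite{Zangwill} and Polak \cite{Polak}. Taking limits in the Armijo test with the step held fixed appears in the work of Fliege and Svaiter on multicriteria descent \cite{FS}. The argument that $\xi_k\to0$ and the limit in the discrete test follow \cite{GLLR,LLLM}. Our contribution is to reduce the analysis of \texttt{G-DFL} to these facts. We also prove that every feasible primitive direction is eventually tested with unit step, which is used without proof in \cite[Prop.~1]{LLLM}.

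Section \ref{sec:prelim} gives the definitions and the discrete search, and Section \ref{sec:algo} states the method. The whole convergence proof is in Section \ref{sec:conv}, and Section \ref{sec:concl} closes the note. Appendix \ref{app:examples} contains two examples that settle how the discrete search must be read; the proof does not depend on them.

\section{Preliminaries}
\label{sec:prelim}

We use the following notions.

\begin{definition}[\cite{LLR,GLLR}]
A vector $p\in\mathbb{Z}^m$ is \emph{primitive} if its components have greatest common divisor $1$. The \emph{feasible primitive directions} at $(x,z)\in\Omega$ form the set
\[
\mathcal{D}(z)=\{p\in\mathbb{Z}^m\mid p\text{ is primitive and }z+p\in\Omega_z\},
\]
which does not depend on $x$.
\end{definition}

\begin{definition}[{\cite[Def.~6]{LLLM}}]
A point $(\bar x,\bar z)\in\Omega$ is \emph{stationary} for \eqref{eq:prob} if
\begin{align}
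\nabla_xf(\bar x,\bar z)^\top(x-\bar x)&\ge0 &&\text{for all }x\in\Omega_x,\label{eq:statx}\\
f(\bar x,\bar z+p)&\ge f(\bar x,\bar z) &&\text{for all }p\in\mathcal{D}(\bar z).\label{eq:statz}
\end{align}
It is \emph{stationary w.r.t.\ $x$} if \eqref{eq:statx} holds.
\end{definition}

Algorithm \ref{alg:ds} describes the discrete search at iteration $k$. It keeps a finite set $D_k$ of primitive vectors, a positive integer step $\alpha_k^p$ for each $p\in D_k$, and a threshold $\xi_k>0$. Whatever is not explicitly updated keeps its value at iteration $k+1$. The search is well defined: $a=0$ is always feasible, success forces $a\ge1$, and only finitely many multiples of $p$ lead to feasible points.

\begin{algorithm}[ht]
\caption{Discrete Search (\texttt{DS})}
\label{alg:ds}
\textbf{Input:} $(x_k,z_k)\in\Omega$, $D_k$, $\{\alpha_k^p\}_{p\in D_k}$, $\xi_k>0$, $\eta\in(0,1)$\\
\ForAll{$p\in D_k$}{
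Let $a$ be the largest integer such that $a\le\alpha_k^p$ and $z_k+ap\in\Omega_z$\\
\If{$f(x_k,z_k+ap)\le f(x_k,z_k)-\xi_k$}{
Let $\alpha_{k+1}^p$ be the largest of $a,2a,4a,\ldots$ that gives a feasible point satisfying this inequality\\
\Return \emph{success}, with $\hat z_k=z_k+\alpha_{k+1}^p\,p$
}
$\alpha_{k+1}^p=\max\{1,\lfloor\alpha_k^p/2\rfloor\}$
}
\If{$\alpha_k^p=1$ for all $p\in D_k$\label{line:unit}}{
$\xi_{k+1}=\eta\xi_k$\\
\If{$\mathcal{D}(z_k)\not\subseteq D_k$\label{line:enrich}}{
Form $D_{k+1}$ by adding to $D_k$ one or more elements of $\mathcal{D}(z_k)\setminus D_k$, each with step $1$
}
}
\Return \emph{failure}
\end{algorithm}

\begin{remark}
\label{rem:reading}
Steps \ref{line:unit} and \ref{line:enrich} follow the verbal description in \cite[Sec.~2]{LLLM}: after a failure with unit steps, the threshold is reduced and directions are added whenever possible. They also agree with the two corresponding tests in \texttt{DFNDFL} \cite{GLLR}. The pseudocode printed in \cite[Alg.~2]{LLLM} instead checks the steps \emph{after} halving, and adds directions only if $D_k\subset\mathcal{D}(z_k)$. Either variant, taken literally, makes the theorem false (Appendix \ref{app:examples}).
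\end{remark}

For the continuous variables we need only the following consequence of the definition of derivative.

\begin{lemma}
\label{lem:armijo}
Let $\gamma\in(0,1)$, $(x,z)\in\Omega$, $x+v\in\Omega_x$ and $s=\nabla_xf(x,z)^\top v<0$. Then $f(x+tv,z)<f(x,z)+\gamma ts$ for all sufficiently small $t>0$.
\end{lemma}
\begin{proof}
As $t\downarrow0$, the quotient $(f(x+tv,z)-f(x,z))/t$ tends to $s$, and $s<\gamma s$.
\end{proof}

\section{The Algorithmic Framework}
\label{sec:algo}

Algorithm \ref{alg:gdfl} restates \texttt{G-DFL} \cite[Alg.~3]{LLLM}, with all of its free choices. For $\delta\in(0,1)$, its line search selects from $T=\{1,\delta,\delta^2,\ldots\}$ the largest $t$ that passes the Armijo test
\begin{equation}
\label{eq:armijo}
f(x_k+tv_k,z_k^d)\le f(x_k,z_k^d)+\gamma ts_k,\qquad\text{where }s_k=\nabla_xf(x_k,z_k^d)^\top v_k.
\end{equation}
Such a step exists by Lemma \ref{lem:armijo} if $s_k<0$, and trivially if $v_k=0$. All trial points are feasible because $\Omega_x$ is convex.

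\begin{algorithm}[ht]
\caption{\texttt{G-DFL}}
\label{alg:gdfl}
\textbf{Input:} $(x_0,z_0)\in\Omega$, $\xi_0>0$, $\gamma,\delta,\eta\in(0,1)$, $D_0\subseteq\mathcal{D}(z_0)$, $\alpha_0^p=1$ for $p\in D_0$\\
\For{$k=0,1,\ldots$}{
Run \texttt{DS} at $(x_k,z_k)$\\
On success, choose any $z_k^d\in\Omega_z$ with $f(x_k,z_k^d)\le f(x_k,\hat z_k)$; on failure, set $z_k^d=z_k$\\
If $(x_k,z_k^d)$ is stationary w.r.t.\ $x$, set $v_k=0$; otherwise choose $v_k$ with $x_k+v_k\in\Omega_x$ and $s_k<0$\\
Let $t_k$ be the largest $t\in T$ satisfying \eqref{eq:armijo}\\
Choose any $(x_{k+1},z_{k+1})\in\Omega$ with $f(x_{k+1},z_{k+1})\le f(x_k+t_kv_k,z_k^d)$\label{line:free}
}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:conv}

Write $f_k=f(x_k,z_k)$. No step of the method increases $f$, so $\{f_k\}$ is nonincreasing, and it is bounded below because $\Omega$ is compact. Let
\[
H=\{k\mid\xi_{k+1}<\xi_k\}.
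\]
Thus $k\in H$ exactly when \texttt{DS} fails with all steps $\alpha_k^p$ equal to $1$; in particular, $z_k^d=z_k$ for $k\in H$. We begin with what the discrete search guarantees.

\begin{proposition}
\label{prop:discrete}
The set $H$ is infinite, $\xi_k\to0$, and for all sufficiently large $k\in H$,
\begin{equation}
\label{eq:reject}
f(x_k,z_k+p)>f_k-\xi_k\qquad\text{for all }p\in\mathcal{D}(z_k).
\end{equation}
\end{proposition}
\begin{proof}
If $H$ were finite, $\xi_k$ would eventually equal some $\xi>0$. Each later success would lower $f_k$ by at least $\xi$, so there would be finitely many successes. After the last one, halving would bring all steps to $1$, and every subsequent iteration would lie in $H$, a contradiction. Hence $H$ is infinite and $\xi_k\to0$.

The sets $D_k$ increase within the finite set $\Omega_z-\Omega_z$, so they are eventually constant. For large $k\in H$, step \ref{line:enrich} of \texttt{DS} therefore finds $\mathcal{D}(z_k)\subseteq D_k$. Each $p\in\mathcal{D}(z_k)$ has then been tried with $a=1$ and rejected, which is \eqref{eq:reject}.
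\end{proof}

The assumption on the continuous directions is the one made in the original theorem.

\begin{definition}[{\cite[Sec.~2.2.1]{Bertsekas}, \cite[Def.~8]{LLLM}}]
The sequence $\{v_k\}$ is \emph{gradient-related} to $\{(x_k,z_k^d)\}$ if, whenever a subsequence $\{(x_k,z_k^d)\}_{k\in K}$ converges to a point that is not stationary w.r.t.\ $x$, the vectors $\{v_k\}_{k\in K}$ are bounded and $\limsup_{k\to\infty,\,k\in K}s_k<0$.
\end{definition}

We can now prove the convergence theorem, stated in \cite{LLLM} as Proposition~4.

\begin{proposition}
\label{prop:main}
Suppose that, in a run of \texttt{G-DFL}, $\{v_k\}$ is gradient-related to $\{(x_k,z_k^d)\}$. Then
\begin{enumerate}[(i)]
\item the sequence $\{(x_k,z_k)\}_{k\in H}$ has a limit point;
\item each of its limit points is stationary for problem \eqref{eq:prob}.
\end{enumerate}
\end{proposition}
\begin{proof}
Point (i) holds because $H$ is infinite and $\Omega$ is compact.

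For (ii), let $(x^\star,z^\star)$ be a limit point. Since $x_k+v_k$ lies in the compact set $\Omega_x$, there is an infinite $K\subseteq H$ along which $z_k=z_k^d=z^\star$, $x_k\to x^\star$ and $v_k\to v^\star$, with $x^\star+v^\star\in\Omega_x$. Along $K$,
\[
f_k\to f^\star:=f(x^\star,z^\star),\qquad s_k\to s^\star:=\nabla_xf(x^\star,z^\star)^\top v^\star.
\]
By monotonicity, $f_k\ge f^\star$ for every $k$. Taking limits along $K$ in \eqref{eq:reject} gives \eqref{eq:statz} at $(x^\star,z^\star)$.

Suppose that \eqref{eq:statx} fails at $(x^\star,z^\star)$. Then $s^\star<0$, as the directions are gradient-related, and Lemma \ref{lem:armijo} gives a fixed $t\in T$ with
\[
f(x^\star+tv^\star,z^\star)<f^\star+\gamma ts^\star<f^\star.
\]
Both inequalities are strict, so for large $k\in K$,
\[
f(x_k+tv_k,z^\star)<f_k+\gamma ts_k<f^\star.
\]
The left inequality says that $t$ passes the test \eqref{eq:armijo}, whence $t_k\ge t$. Since $s_k\le0$, the right one then gives
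\[
f_{k+1}\le f_k+\gamma t_ks_k\le f_k+\gamma ts_k<f^\star,
\]
contradicting $f_{k+1}\ge f^\star$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:statx} uses $K\subseteq H$ only to identify $z_k^d$ with $z_k$. With the nonincreasing sequence $f(x_k,z_k^d)$ in place of $f_k$, the same lines show that every limit point of the whole sequence $\{(x_k,z_k^d)\}$ is stationary w.r.t.\ $x$. This recovers \cite[Prop.~2]{LLLM} as well.
\end{remark}

\section{Conclusions}
\label{sec:concl}

We have proved the convergence theorem for \texttt{G-DFL} under its original assumptions on $f$ and on the directions, without relying on any earlier convergence result. The discrete part uses only that $f$ is bounded below and $\Omega_z$ is finite, followed by one passage to the limit. The continuous part uses one inequality twice: at the iterates it makes the line search terminate, and at a limit point it gives stationarity.

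\appendix
\section{The two tests in the Discrete Search are needed}
\label{app:examples}

We show that each of the two variants mentioned in Remark \ref{rem:reading} invalidates Proposition \ref{prop:main}(ii). In both examples $\Omega_x=[0,1]$, and every limit point of $\{(x_k,z_k^d)\}$ is stationary w.r.t.\ $x$, so the directions are gradient-related.

\begin{example}[Checking the steps after halving]
Suppose that step \ref{line:unit} of \texttt{DS} tests $\alpha_{k+1}^p=1$ instead of $\alpha_k^p=1$. Let $\Omega_z=\{0,1,2\}$ and
\[
f(x,0)=2x,\qquad f(x,1)=-1,\qquad f(x,2)=x.
\]
Start at $(1,0)$ with $D_0=\{1\}=\mathcal{D}(0)$, $\xi_0=1$ and $\eta=1/16$. Take $v_k=-x_k/2$, so that $t_k=1$ by linearity. In step \ref{line:free} of \texttt{G-DFL} choose $(x_{k+1},z_{k+1})=(x_k/4,0)$. This is allowed, since its value $x_k/2$ exceeds neither $f(x_k/2,0)$ nor $f(x_k/2,2)$. Then $(x_k,z_k)=(4^{-k},0)$ and, by induction:
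\begin{itemize}
\item For even $k$, the stored step is $1$ and $\xi_k=x_k$. The search succeeds and expands the step to $2$, since $f(x_k,1)<f(x_k,2)=f_k-\xi_k$. We take $z_k^d=2$.
\item For odd $k$, the stored step is $2$ and $\xi_k=4x_k$. The search fails, since $f(x_k,2)=x_k>f_k-\xi_k$. The step is halved to $1$, so the modified test sets $\xi_{k+1}=\xi_k/16=x_{k+1}$.
\end{itemize}
Thus $H$ consists of the odd integers, and the only limit point of $\{(x_k,z_k)\}$ is $(0,0)$. It is not stationary, because $f(0,1)<f(0,0)$.
\end{example}

\begin{example}[Adding directions only if all old ones are feasible]
Suppose that step \ref{line:enrich} of \texttt{DS} tests $D_k\subset\mathcal{D}(z_k)$ instead. Let $\Omega_z=\{0,1\}^2$ and $f(x,z)=-(e_1+e_2)^\top z$, where $e_1,e_2$ are the coordinate vectors. Start with $z_0=0$, $D_0=\{e_1\}$ and $\xi_0=1$, and make no optional moves. The first iteration moves the integer variables to $e_1$. There the only stored direction is infeasible, so every later search fails and no direction is ever added. The iterates stay at $(x_0,e_1)$, which is not stationary, because $f(x_0,e_1+e_2)<f(x_0,e_1)$.
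\end{example}

\end{document}
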